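# A learning view of sparse recovery: near-optimal word embeddings for every text distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, word embeddings trained on text are better sensing matrices for bag-of-words vectors than random matrices. We ask how good they can be, and whether the best ones can be found.

We answer both questions for an arbitrary distribution of documents, with no generative model. We compare against all embeddings that still work after their entries are perturbed by noise of constant relative size. The least dimension at which any of them permits $\ell_1$ recovery equals, up to a constant factor, the best value of a simple training loss for word vectors.

This loss is convex in the Gram matrix of the vectors. As a result, one pass over $O(V\log V)$ documents, where $V$ is the vocabulary size, yields in polynomial time a sensing matrix whose dimension is within a constant factor of optimal. Random matrices can be worse by a factor of $\log V$. The result applies to any distribution of sparse signals.

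We also show that, for equally frequent words, any gain requires pairwise co-occurrence: low entropy is not enough. A construction from progression-free sets shows that our dependence on the noise level is tight.

## 1 Introduction

Adding up the word vectors of a document gives $Bx$, where $x$ is its bag-of-words vector and the columns of $B$ are the word vectors. The paper [3], later revised as (Arora et al. 2018)[5], interpreted this as compressed sensing. With random word vectors, $\ell_1$ minimization recovers a document with $k$ distinct words from about $2k\log(V/k)$ dimensions. The experiments in [3] found that pretrained vectors need fewer, and that they recover real sentences much better than lists of random words. An explanation was left open. Wu et al. (2019)[24] then posed the problem of learning the best matrix for $\ell_1$ recovery from data, and gave a heuristic for it.

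Three questions lie behind this work. What determines how far a given source of text can be compressed? Does training word vectors reach that limit? Can the training be done efficiently? Real text follows no tractable model, so we want answers for every source.

The questions have content only when precision is limited. With exact real numbers, points on the moment curve recover all nonnegative $k$-sparse vectors in dimension $2k+1$, whatever the source (Donoho and Tanner 2005)[12]. We limit precision as in smoothed analysis (Spielman and Teng 2004)[18]: the designer chooses any word vectors of bounded length, and Gaussian noise is added to them.

In this setting we answer all three questions. A matrix factorization loss characterizes the optimal dimension (Theorem 2.2), and an efficient algorithm attains it up to a constant factor (Theorem 2.1). The main step is a converse that holds for every design. If an embedding recovers a document, for whatever reason, then its own Gram matrix has small loss on that document. Section 5 uses the converse to study when pretraining helps.

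## 2 The embeddings

A *document* is a nonzero vector $x\in\mathbb R^V$, with support $S$, sparsity $k=|S|$ and sign vector $\sigma$. Its entries may be counts, weighted counts or arbitrary reals. Bags of $n$-grams are covered by giving each $n$-gram its own vector. A matrix $B$ *recovers* $x$ if $x$ is the unique minimizer of $\|z\|_1$ subject to $Bz=Bx$. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^V$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 2.1.** *A $(d,\rho)$-embedding is a random $d\times V$ matrix $B=A+G$. Here $G$ has i.i.d. $\mathcal N(0,1)$ entries, $A$ is independent of $G$, and every column of $A$ satisfies $\mathbb E\|a_w\|^2\le\rho d$.*

Thus $\rho>0$ is a signal-to-noise ratio. The decoder knows $B$, and the document is drawn independently of $B$. The matrix $A$ may be deterministic. It may consist of rescaled GloVe vectors, or come from an exhaustive search with full knowledge of the source.

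We now define the training loss. For $v\in\mathbb R^V$ and a threshold $\tau\ge0$, the *residual* is

$$
r(v,\tau)_w=\begin{cases}v_w-\tau\sigma_w,& w\in S,\\ \operatorname{sign}(v_w)\,(|v_w|-\tau)_+,& w\notin S.\end{cases}
$$

Let $U$ have word vectors $u_w$, of any dimension, as its columns, and put $K=U^TU$. The loss on document $x$ is

$$
F_x(K)=\min_{m,\ \tau\ge0}\ \|m\|^2+\mathbb E\,\|r(U^Tm+g,\tau)\|^2. \tag{1}
$$

Here $m$ is a document vector that gives word $w$ the score $\langle m,u_w\rangle$. Words that occur pay a squared loss, and absent words pay a smoothed hinge loss. Lemma 4.1 shows that (1) depends only on $K$ and is convex in $K$. Note that $F_x(K)\ge k$.

The *trained embedding* of dimension $d$ is $\Gamma U+G$, where $\Gamma$ is an independent standard Gaussian matrix with $d$ rows. If all $K_{ww}\le s$, it is a $(d,s)$-embedding.

**Theorem 2.1** (Near-optimal sensing matrices can be learned)**.** *Let $\mu$ be any distribution of documents. Suppose that some $(d,\rho)$-embedding recovers $x\sim\mu$ with probability at least $1-\delta$. Given $d,\rho,\delta$ and $O(\delta^{-1}V\log V)$ independent samples from $\mu$, a polynomial-time algorithm outputs a $(d',\min\{1,\rho\})$-embedding with*

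$$
d'=O\big((1+\rho)\,d+\log(1/\delta)\big)
$$

*that recovers a fresh $x\sim\mu$ with probability $1-O(\delta)$.*

The last probability includes the samples and the algorithm's randomness. All implied constants in this paper are absolute. When $\rho$ is small, the ratio $d'/d$ can be brought close to $1$ (Section 4.3).

**Theorem 2.2** (The loss determines the optimal dimension)**.** *Fix $\mu$. Let $D(\delta)$ be the least $d$ for which some $(d,1)$-embedding fails with probability at most $\delta$. Let $Q(\delta)$ be the infimum of all $\lambda$ for which some word vectors of norm at most $1$ satisfy $\mu\{x:F_x(K)>\lambda\}\le\delta$. Then*

$$
\Omega\big(Q(2\delta)\big)\ \le\ D(\delta)\ \le\ O\big(Q(\delta/2)+\log(2/\delta)\big).
$$

## 3 Related Work

Arora et al. (2018)[5] and Khodak (2018)[16] characterize recovery of a given bag of words by a supporting hyperplane property. This tests a given matrix, but does not bound the dimension that training can reach.

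Several methods fit a sensing matrix to data. They include coherence reduction (Duarte-Carvajalino and Sapiro 2009)[13], a semidefinite program that preserves distances among training points (Hegde et al. 2015)[15], and unrolling the $\ell_1$ decoder [24]. To our knowledge, none has a guarantee relative to the best matrix for $\ell_1$ recovery. Random matrices give the trivial factor $O(\log V)$, since $k$ rows are always needed.

Other work adapts the decoder, either to a known sparsity model (Baraniuk et al. 2010)[7] or by choosing $\ell_1$ weights for a known distribution (Díaz et al. 2016)[11]. Aigner-Horev et al. (2025)[1] study randomly perturbed sensing matrices for the recovery of all sparse vectors. Bangachev et al. (2026)[6] study the tradeoff between dimension and margin in retrieval.

Our ingredients have the following precedents.

- At $K=0$, the loss (1) is the standard bound on the statistical dimension of the $\ell_1$ descent cone [2, 10].
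- As a training objective it resembles max-norm matrix factorization (Srebro et al. 2004)[19] and Swivel (Shazeer et al. 2016)[17].
- Proving that recovery fails by combining duality with Gordon's inequality follows Stojnic (2013)[20].
- The algorithm and its potential function are those of matrix multiplicative weights [4, 23].

**Compressed sensing recap.** Put $\varphi(h)=\langle\sigma,h\rangle+\sum_{w\notin S}|h_w|$, and let $T=\{h:\varphi(h)\le0\}$, a closed convex cone. For small $t>0$ we have $\|x+th\|_1=\|x\|_1+t\varphi(h)$. Hence $B$ recovers $x$ exactly when $\ker B\cap T=\{0\}$.

**Lemma 3.1** (Gordon 1988 [14])**.**

*(a) Let $\mathcal C\subset\mathbb R^N$ be a cone, and let $\omega(\mathcal C)$ be the expected supremum of the inner product of a standard Gaussian vector with the unit vectors of $\mathcal C$. Let $\Phi$ be a standard Gaussian $d\times N$ matrix. With probability at least $1-e^{-t^2/2}$, every $v\in\mathcal C$ satisfies $\|\Phi v\|\ge(\sqrt{d-1}-\omega(\mathcal C)-t)\|v\|$.*

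*(b) Let $H\subset\mathbb R^V$ be compact, let $A$ be fixed, and let $g'\sim\mathcal N(0,I_d)$ be independent of $g$. Then*

$$
\Pr\Big[\min_{\|y\|=1}\max_{h\in H}\langle y,(A+G)h\rangle\le0\Big]\le2\Pr\Big[\min_{\|y\|=1}\max_{h\in H}\big(\langle g,h\rangle+\|h\|\langle g',y\rangle+\langle y,Ah\rangle\big)\le0\Big].
$$

Part (a) is [22, Proposition 3.3]. Part (b) is [21, Theorem II.1(i)], with the threshold there decreasing to $0$. We also use two standard facts about a $\kappa$-Lipschitz function $Y$ of a standard Gaussian vector: $\operatorname{Var}Y\le\kappa^2$, and $\Pr[Y\le\mathbb EY-t]\le e^{-t^2/2\kappa^2}$.

For nonnegative documents one may add the constraint $z\ge0$ to the decoder. All our proofs remain valid if $T$ is restricted to vectors that are nonnegative off $S$, and the residual off $S$ is changed to $(v_w-\tau)_+$.

## 4 Provable properties of trained embeddings

Fix $x$ and $U$. The objective in (1) is continuous and coercive, so it has a minimizer $(m,\tau)$. Write

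$$
F=F_x(K),\qquad f=U^Tm,\qquad R=r(f+g,\tau),\qquad \bar r=\mathbb ER,\qquad Lh=(Uh,h).
$$

The coordinates of $R$ are independent, and $\|Lh\|^2=h^T(I+K)h$.

### 4.1 Connecting the training loss and recovery

**Lemma 4.1.** *We have $m=-U\bar r$ and $\mathbb E\varphi(R)\le0$, and*

$$
\mathbb E\langle g,R\rangle=\mathbb E\|R\|^2+\|m\|^2=F. \tag{2}
$$

*For any other word vectors $U'$, with Gram matrix $K'$,*

$$
F_x(K')\ge F_x(K)+\bar r^T(K-K')\bar r. \tag{3}
$$

*Proof.* The function $\|r(v,\tau)\|^2$ is jointly convex, with gradient $(2r,-2\varphi(r))$. The optimality conditions for (1) are therefore

$$
m=-U\bar r,\qquad \mathbb E\varphi(R)\le0,\qquad \tau\,\mathbb E\varphi(R)=0.
$$

In particular $\langle f,\bar r\rangle=-\|m\|^2$. Checking each coordinate gives $\langle f+g,R\rangle=\|R\|^2+\tau\varphi(R)$, and taking expectations proves (2).

For any $m'$ and $\tau'\ge0$, convexity and the optimality conditions give

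$$
\mathbb E\|r(U'^Tm'+g,\tau')\|^2\ge\mathbb E\|R\|^2+2\langle U'\bar r,m'\rangle+2\|m\|^2.
$$

Add $\|m'\|^2$ and use $\|m'\|^2+2\langle U'\bar r,m'\rangle\ge-\|U'\bar r\|^2$. Since $\|m\|^2=\bar r^TK\bar r$, this proves (3). □

By (3), the loss depends only on $K$ and is convex in $K$. It also does not increase when a positive semidefinite matrix is added to $K$.

**Theorem 4.2** (Small loss implies recovery)**.** *Suppose that all $K_{ww}\le s$, and let $B=\Gamma U+G$ have $d$ rows. Suppose that $t>0$ and*

$$
\gamma:=\sqrt{d-1}-\sqrt{(1+s)F_x(K)}-t>0.
$$

*With probability at least $1-e^{-t^2/2}$, we have $\|Bh\|\ge\gamma\|h\|$ for all $h\in T$, and so $B$ recovers $x$.*

*Proof.* We have $B=[\Gamma\ \ G]\,L$ and $\|Lh\|\ge\|h\|$. By Lemma 3.1(a), it suffices to show that $\omega(LT)\le\sqrt{(1+s)F}$.

Let $\xi=(U^Tg_0+g)/\sqrt{1+s}$, where $g_0$ is an independent standard Gaussian vector. Then

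$$
\omega(LT)=\sqrt{1+s}\ \mathbb E\max\{\langle\xi,h\rangle:h\in T,\ \|Lh\|=1\}.
$$

For any $v$, the vector $v-r(v,\tau)$ equals $\tau\sigma$ on $S$ and has entries in $[-\tau,\tau]$ elsewhere. Its inner product with $h\in T$ is thus at most $\tau\varphi(h)\le0$. Taking $v=f+\xi$ gives

$$
\langle\xi,h\rangle\le\langle r(f+\xi,\tau),h\rangle-\langle m,Uh\rangle\le\big(\|r(f+\xi,\tau)\|^2+\|m\|^2\big)^{1/2}\|Lh\|.
$$

Now $\|r(\cdot,\tau)\|^2$ is a sum of convex functions of single coordinates, and each $\xi_w$ is a centered Gaussian of variance at most $1$. Hence $\mathbb E\|r(f+\xi,\tau)\|^2\le\mathbb E\|R\|^2$, whatever the correlations among the $\xi_w$. Jensen's inequality completes the proof. □

This recovery is stable. If $Bx$ is observed with an error of norm at most $\nu$, then $\ell_1$ minimization with tolerance $\nu$ has error at most $2\nu/\gamma$ [22, Proposition 2.6].

### 4.2 Every embedding that recovers has small loss

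A certificate of recovery may depend on the noise $G$, whereas the vector $m$ in (1) is chosen before the noise. The next lemma shows that this dependence gains only a constant factor. A union bound over certificates would lose a logarithm, which is the whole gap between trained and random embeddings. We instead build a descent direction from the independent coordinates of $R$.

Let $H=\{h\in T:\|Lh\|=1\}$ and $Z(g)=\big(\max_{h\in H}\langle g,h\rangle\big)_+$. The function $Z$ is $1$-Lipschitz.

**Lemma 4.3.** *Suppose that all $K_{ww}\le s$, and put $\beta=1+4s+1/k$. Then $F\le\beta\,\mathbb EZ^2+2$.*

*Proof.* Define

$$
\zeta=\varphi(R)-\mathbb E\varphi(R),\qquad h=R-\zeta\sigma/k.
$$

Then $\varphi(h)=\mathbb E\varphi(R)\le0$, so $h\in T$ for every $g$. Also $\mathbb Eh=\bar r$.

Put $z_w=R_w-\bar r_w$. We have $\zeta=\sum_w\zeta_w$, where $\zeta_w=\sigma_wz_w=\sigma_wg_w$ on $S$, and $\zeta_w=|R_w|-\mathbb E|R_w|$ off $S$. In both cases $\mathbb E\zeta_w^2\le\mathbb Ez_w^2$. By (2) and independence,

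$$
\mathbb E\langle g,h\rangle=F-\frac1k\sum_{w\in S}\sigma_w\,\mathbb E[g_w\zeta_w]=F-1.
$$

Next, $h-\bar r$ is the sum of the independent centered vectors $Y_w=z_we_w-\zeta_w\sigma/k$. On $S$ we have $\|Y_w\|^2=(1-1/k)z_w^2$, and off $S$ we have $\|Y_w\|^2=z_w^2+\zeta_w^2/k$. Both $u_w$ and $U\sigma/k$ have norm at most $\sqrt s$, so $\|UY_w\|^2\le s(|z_w|+|\zeta_w|)^2$. Together these give $\mathbb E\|LY_w\|^2\le\beta\,\mathbb Ez_w^2$. Therefore

$$
\mathbb E\|Lh\|^2\le\|m\|^2+\|\bar r\|^2+\beta\sum_w\mathbb Ez_w^2\le\beta F.
$$

Finally, $\langle g,h\rangle\le Z\,\|Lh\|$. Since $F\ge1$, Cauchy–Schwarz gives $(F-1)^2\le\beta F\,\mathbb EZ^2$, and the claim follows. □

**Theorem 4.4** (Recovery implies small loss)**.** *Let $B=A+G$ be any $(d,\rho)$-embedding. For $s>0$, put $K=\frac{s}{\rho d}\,\mathbb E[A^TA]$. Then all $K_{ww}\le s$, and every document $x$ that $B$ recovers with probability at least $1/2$ satisfies*

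$$
F_x(K)\le\Big(1+4s+\frac1k\Big)\Big(\sqrt{(1+8\rho/s)\,d}+4\Big)^2. \tag{4}
$$

*Proof.* The bound on $K_{ww}$ follows from Definition 2.1. Factor $K=U^TU$.

Suppose that $B$ recovers $x$. No $h\in T$ has $Bh=B\sigma$, since $h-\sigma$ would lie in $\ker B$ and satisfy $\varphi(h-\sigma)\le-k$. So the convex cone $BT$ is not all of $\mathbb R^d$, and some unit vector $y$ has $\langle y,Bh\rangle\le0$ for all $h\in T$.

Apply Lemma 3.1(b) conditionally on $A$, and average over $A$. The event on its right-hand side has probability at least $1/4$. Let $h^*=h^*(g)$ maximize $\langle g,h\rangle$ over $H$. On that event,

$$
Z(g)\le\|g'\|\,\|h^*\|+\|Ah^*\|.
$$

The vector $h^*$ is independent of $A$, so $\mathbb E\big[\|Ah^*\|^2\mid g\big]=(\rho d/s)\|Uh^*\|^2$. By Markov's inequality, $\|Ah^*\|^2\le(8\rho d/s)\|Uh^*\|^2$ except with probability $1/8$. Since $\|h^*\|^2+\|Uh^*\|^2=1$, Cauchy–Schwarz shows that

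$$
Y:=Z(g)-\sqrt{\|g'\|^2+8\rho d/s}\ \le\ 0
$$

with probability at least $1/8$.

The function $Y$ is $\sqrt2$-Lipschitz in $(g,g')$, so $\mathbb EY\le2\sqrt{\log8}<3$. Writing $b=\sqrt{(1+8\rho/s)d}$, we obtain $\mathbb EZ\le b+3$, and hence $\mathbb EZ^2\le(b+3)^2+1$. Lemma 4.3 now gives $F\le\beta(b+4)^2$. □

The same $K$ serves every document. This is what turns matrix design into a convex problem.

*Proof of Theorem 2.2.* Suppose that a $(d,1)$-embedding fails with probability at most $\delta$. The documents that it recovers with probability below $1/2$ have measure at most $2\delta$. Theorem 4.4 with $s=1$ gives $Q(2\delta)=O(d)$. For the upper bound, apply Theorem 4.2 with $s=1$ and $t=\sqrt{2\log(2/\delta)}$. □

### 4.3 Proving Theorem 2.1

The training algorithm takes documents $x_1,\dots,x_n$, a norm bound $s$, a target loss $\lambda$ and an accuracy $\epsilon\in(0,1]$. It sets $\eta=\epsilon/4$ and maintains a symmetric matrix $M$, initially $0$. At all times $K$ denotes $sV e^M/\operatorname{tr}e^M$. For $i=1,\dots,n$:

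1. While some $K_{ww}>(1+\epsilon)s$, subtract $\eta\,e_we_w^T$ from $M$.
2. Record $K_i=K$, and solve (1) for $x_i$. If $F>(1+\epsilon)\lambda$, add $\eta\,\bar r\bar r^T/F$ to $M$.

It returns $\hat K=K_i$ for a uniformly random $i$. Thus the learned Gram matrix is the exponential of a co-occurrence matrix of residuals, with a diagonal correction.

**Theorem 4.5** (Training)**.** *Suppose that some $K^*\succeq0$ with diagonal entries at most $s$ satisfies $\mu\{x:F_x(K^*)>\lambda\}\le\delta'$. Let $x_1,\dots,x_n,x$ be independent draws from $\mu$. Then all $\hat K_{ww}\le(1+\epsilon)s$, the algorithm makes $O(Vn/\epsilon+V\log V/\epsilon^2)$ updates, and*

$$
\Pr\big[F_x(\hat K)>(1+\epsilon)\lambda\big]\le\frac{16\,sV\log V}{\epsilon^2n}+\frac{6\delta'}{\epsilon}.
$$

*Proof.* By (3), we may raise the diagonal entries of $K^*$ to exactly $s$. Put $P^*=K^*/(sV)$ and $P=K/(sV)$, and define

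$$
\Psi=\frac{sV}{\eta}\operatorname{tr}\big(P^*(\log P^*-\log P)\big).
$$

This is a multiple of the quantum relative entropy, so it is nonnegative. Initially it is at most $4sV\log V/\epsilon$.

Each update adds $\eta X$ to $M$, where $\|X\|\le1$. The Golden–Thompson inequality and the bound $e^{\eta X}\preceq I+\eta X+\eta^2X^2$ give

$$
\log\frac{\operatorname{tr}e^{M+\eta X}}{\operatorname{tr}e^M}\le\eta\langle P,X\rangle+\eta^2\langle P,X^2\rangle.
$$

So the update lowers $\Psi$ by at least

$$
\langle K^*-K,X\rangle-\eta\langle K,X^2\rangle. \tag{5}
$$

In step 1, expression (5) equals $(1-\eta)K_{ww}-s$, which is at least $s\epsilon/2$.

In step 2, Lemma 4.1 gives $0\preceq X\preceq I$ and $\langle K,X^2\rangle\le\langle K,X\rangle=\|m\|^2/F\le1$. Any such update therefore raises $\Psi$ by at most $\frac54\langle K,X\rangle\le\frac54\min\{1,sV\}$. Since $\Psi\ge0$, these bounds give the stated number of updates.

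Call an update in step 2 *good* if $F_{x_i}(K^*)\le\lambda$, and *bad* otherwise. For a good update, (3) gives

$$
\langle K^*-K,X\rangle\ge1-\lambda/F\ge\epsilon/2,
$$

so $\Psi$ falls by at least $\epsilon/4$. It follows that

$$
\frac\epsilon4N_{\rm good}\le\frac{4sV\log V}{\epsilon}+\frac54N_{\rm bad},\qquad\text{and}\qquad \mathbb EN_{\rm bad}\le\delta'n.
$$

Because $K_i$ is independent of $x_i$, the probability in the theorem equals $\mathbb E[N_{\rm good}+N_{\rm bad}]/n$. □

Each update needs one matrix exponential and at most one solution of (1). That problem is smooth and strongly convex, with condition number polynomial in $V$ for $s\le1$. Both computations take polynomial time to any inverse-polynomial accuracy, and such errors change (5) negligibly. We suppress them.

*Proof of Theorem 2.1.* Take $s=\min\{1,\rho\}/2$, $\epsilon=1$ and $n=\lceil8V\log V/\delta\rceil$. Let $\lambda$ be the right side of (4) with $1/k$ replaced by $1$, so that $\lambda=O((1+\rho)d)$.

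The assumed embedding recovers all but a $2\delta$ fraction of documents with probability at least $1/2$. By Theorem 4.4, the hypothesis of Theorem 4.5 holds with $\delta'=2\delta$. Hence $\hat K$ has diagonal entries at most $\min\{1,\rho\}$, and $F_x(\hat K)\le2\lambda$ except with probability $13\delta$.

Factor $\hat K=U^TU$ and output $\Gamma U+G$ with $d'$ rows, where $d'$ is the least integer exceeding

$$
1+\Big(2\sqrt\lambda+\sqrt{2\log(1/\delta)}\Big)^2.
$$

By Theorem 4.2, the total failure probability is at most $14\delta$. □

**The leading constant.** Suppose that all documents have sparsity at least $k_0\to\infty$, and that $\log(1/\delta)=o(d)$. For general $s\le1$ and $\epsilon$, the same proof uses $O(V\log V/(\epsilon\delta))$ samples, fails with probability $O(\delta/\epsilon)$, and gives

$$
d'/d\le(1+o(1))\,(1+\epsilon)(1+2s)(1+4s)(1+8\rho/s).
$$

For $\rho\le1$ and $s=\sqrt\rho$, this ratio is $1+O(\epsilon+\sqrt\rho)+o(1)$. The output then has signal-to-noise ratio at most $2\sqrt\rho$.

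## 5 When pretraining helps

**Topics.** We begin with a simple source on which training removes the logarithm. Suppose that the vocabulary is partitioned into topics. Let $u_w$ be the standard basis vector indexed by the topic of $w$.

**Proposition 5.1.** *If $x\ge0$ is supported in $j$ topics that contain $N$ words in all, then*

$$
F_x(K)\le2k\log(N/k)+2k+2j\log V+1.
$$

*Proof.* Put $\tau=\sqrt{2\log V}$ and $\tau_0=\sqrt{2\log(N/k)}$. Let $m$ equal $\tau-\tau_0$ on the $j$ topics and $0$ elsewhere, so that $\|m\|^2\le2j\log V$. The words of $S$ cost $k(1+\tau_0^2)$ in total. Since $\mathbb E(|g_w|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, each other word in these topics costs at most $k/N$. Each remaining word costs at most $1/V$. □

The algorithm matches such a bound, up to a constant factor, without being told the topics.

**Co-occurrence is necessary.** To set aside the effect of word frequencies, call a source *balanced* if its documents are nonnegative, each has exactly $k\le V/2$ distinct words, and every word occurs with probability $k/V$. Measure its co-occurrence by

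$$
\Lambda=\frac Vk\,\big\|\operatorname{Cov}(\mathbf 1_S)\big\|.
$$

Taking the trace of the covariance shows that $\Lambda\ge1/2$.

**Theorem 5.2.** *If a $(d,\rho)$-embedding recovers a document from a balanced source with probability at least $3/4$, then*

$$
d=\Omega\Big(\frac{k\log(V/k)}{1+\rho\Lambda}\Big).
$$

*Proof.* Apply Theorem 4.4 with $s=\min\{1,\rho\}$. Documents of total measure at least $1/2$ have $F_x(K)\le\lambda$, where $\lambda=O((1+\rho)d)$.

Let $\Delta$ be the mean of $u_w$ over $S$ minus its mean over the complement of $S$. Then

$$
\Delta=\frac{V}{k(V-k)}\,U\Big(\mathbf 1_S-\frac kV\mathbf 1\Big),\qquad\text{so}\qquad\mathbb E\|\Delta\|^2\le\frac4{k^2}\cdot\operatorname{tr}K\cdot\frac{\Lambda k}V\le\frac{4s\Lambda}k.
$$

By Markov's inequality, some document has both $F\le\lambda$ and $\|\Delta\|^2\le12s\Lambda/k$. Fix such a document.

We have $\sum_{w\in S}(f_w-\tau)^2\le\lambda$, so the mean of $f_w-\tau$ over $S$ is at least $-\sqrt{\lambda/k}$. The mean off $S$ is smaller by $\langle m,\Delta\rangle$, and $\|m\|^2\le\lambda$. The mean off $S$ is therefore at least $-a$, where

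$$
a=\big(1+\sqrt{12s\Lambda}\big)\sqrt{\lambda/k}\ \ge\ 1.
$$

Jensen's inequality, applied to the loss of the absent words, gives

$$
ka^2\ge\lambda\ge\frac V2\,\mathbb E(g_1-a)_+^2\ge\frac{V}{2\sqrt{2\pi}}\,e^{-(a+2)^2/2}.
$$

Hence $k\log(V/k)=O(ka^2)=O\big((1+s\Lambda)(1+\rho)d\big)$. Finally, $(1+s\Lambda)(1+\rho)\le1+4\rho\Lambda$. □

Here are four consequences, all at $\rho=1$ and a small constant failure probability.

1. *Random words.* A uniformly random $k$-set has $\Lambda\le1$, so no embedding beats random vectors by more than a constant factor. This agrees with the contrast between real and fake sentences in [3].

2. *Entropy is not enough.* Let the words be the points of $\mathbb F_q^2$, and let the document be a uniformly random affine line. Its entropy is only $O(\log V)$. But two given points occur together with probability $1/(q^2+q)$, which gives $\Lambda=q/(q+1)$. So dimension $\Omega(k\log V)$ is needed.

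3. *Blocks.* Partition the vocabulary into blocks of size $b$. Let the document be a union of $j$ random blocks, with $k=jb\le\sqrt V$. Then $\Lambda\le b$. Proposition 5.1, Theorem 5.2 and the trivial bound $d\ge k$ show that the optimal dimension is $\Theta(k+j\log V)$.

4. *Corpus size.* Take $j=1$ and $k=b=\Theta(\log V)$, with an unknown random partition. The optimal dimension is $O(k)$. After $V/(10k)$ samples, the next block is unseen with probability at least $9/10$, and it is then a uniform $k$-subset of the unseen words. Theorem 5.2, applied to those columns, forces dimension $\Omega(k\log V)$. So the dependence of our sample size on $V$ is optimal up to a factor of $O(\log^2V)$.

**The dependence on $\rho$ is tight.** Since $\rho$ corresponds to only about $\log\rho$ bits per entry, one might hope to replace $1+\rho$ in Theorem 2.1 by a logarithm. This is impossible for any method whose output has bounded signal-to-noise ratio. The construction adapts the three-party protocol of Chandra, Furst and Lipton (1983)[9].

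**Theorem 5.3.** *For infinitely many $V$ there is a balanced source with the following properties. Some $(d,\rho)$-embedding with $d=\Theta(k\sqrt{\log V})$ and $\rho=\Theta(\sqrt{\log V})$ recovers each document with probability $1-o(1)$. Every $(d',1)$-embedding that succeeds with probability at least $3/4$ has $d'=\Omega(\rho d)$.*

*Proof.* Let $q$ be a large prime. By Behrend (1946)[8], $\mathbb Z_q$ has a subset of density $e^{-O(\sqrt{\log q})}$ with no nontrivial three-term progression. Let $b$ be half its size, rounded down. While less than half of $\mathbb Z_q$ is covered, some translate of this set has at least $b$ uncovered elements. We can therefore choose disjoint progression-free sets $C_1,\dots,C_J$ of size $b$, with $q/2\le Jb\le q$ and $\log J=O(\sqrt{\log q})$.

*The source.* The words are the tuples $(i_1,i_2,i_3,c)\in\mathbb Z_q^3\times[J]$. Draw independent uniform permutations $\pi_1,\pi_2,\pi_3$ of $\mathbb Z_q$, and write $\alpha_j=\pi_j(i_j)$. The word occurs once if

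$$
\alpha_1+\alpha_2+\alpha_3=0\qquad\text{and}\qquad\alpha_1+2\alpha_2\in C_c,
$$

and otherwise it is absent. This source is balanced, with $V=q^3J$, $k=qJb=\Theta(q^2)$ and $k/V=b/q^2$.

*The lower bound.* On the plane $\alpha_1+\alpha_2+\alpha_3=0$, any two of the forms $\alpha_1,\alpha_2,\alpha_3,\alpha_1+2\alpha_2$ determine the point. Let the words $w,w'$ differ in exactly $t$ of their three indices. Let $\chi=1$ if their last entries $c,c'$ agree, and $\chi=0$ otherwise. Counting points on the plane shows that $\Pr[w'\in S\mid w\in S]$ equals

$$
\chi,\qquad0,\qquad\frac{b-\chi}{(q-1)^2},\qquad\frac{b(q-3)+2\chi}{(q-1)^3}\qquad\text{for }t=0,1,2,3.
$$

Subtract $b/q^2$ from each expression, and regard the result as a $J\times J$ matrix $W_t$ indexed by $(c,c')$. We have $Jb\le q$, and

$$
(q-1)^{-2}-q^{-2}=O(q^{-3}),\qquad(q-3)(q-1)^{-3}-q^{-2}=O(q^{-4}).
$$

Hence $\|W_t\|=O(q^{-t})$ for each $t$.

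For $I\subseteq\{1,2,3\}$, let $N_I$ be the adjacency matrix of index triples that differ exactly in the positions $I$. Its norm is $(q-1)^{|I|}$, and $(V/k)\operatorname{Cov}(\mathbf 1_S)=\sum_IN_I\otimes W_{|I|}$. So $\Lambda=O(1)$, and Theorem 5.2 gives $d'=\Omega(k\log V)$.

*The embedding.* The three numbers

$$
\alpha_1+2\alpha_2,\qquad\alpha_2-\alpha_3,\qquad-\alpha_1-2\alpha_3
$$

form a progression with difference $-(\alpha_1+\alpha_2+\alpha_3)$. So a word occurs exactly when all three lie in $C_c$. Each number depends on only two indices. Call a pair of positions, together with the indices in those positions, a *cell*. There are $3q^2$ cells. Each word has three of them, and the permutations assign a number to each.

Choose unit vectors $\theta_1,\dots,\theta_J$ of dimension $\Theta(\sqrt{\log q})$ whose pairwise inner products are at most $1/2$ in absolute value. Random vectors suffice. Give each cell a block of coordinates of that dimension, and add $4k$ spare coordinates. Put $\tau=C\sqrt{\log V}$ for a large constant $C$. Let $a_w$ equal $(q\tau/3)\theta_c$ in the three cells of $w$, and $0$ elsewhere. Then $d=\Theta(k\sqrt{\log V})$ and $\|a_w\|^2=\Theta(k\log V)$, so $\rho=\Theta(\sqrt{\log V})$.

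*Recovery.* Given a document, let $y_1$ equal $\theta_c/q$ in each cell whose number lies in some $C_c$, and $0$ elsewhere. Then $\|y_1\|^2\le3$. Moreover, $\langle y_1,a_w\rangle=\tau$ on $S$, and $|\langle y_1,a_w\rangle|\le5\tau/6$ off $S$.

Let $y_2$ be the shortest vector on the spare coordinates with $G_S^T(y_1+y_2)=0$, where $G_S$ consists of the columns indexed by $S$. With probability $1-o(1)$, we have $\|G_S^Ty_1\|\le2\sqrt k$, and the spare $4k\times k$ block of $G_S$ has least singular value at least $\sqrt k/2$. In that case $\|y_2\|\le4$.

The vector $y=y_1+y_2$ is independent of the other columns of $G$. With probability $1-o(1)$, its inner products with all of them are $O(\sqrt{\log V})$, and so are below $\tau/6$ in absolute value. Then $B^Ty$ equals $\tau$ on $S$ and is smaller than $\tau$ in absolute value elsewhere.

Any $h\in\ker B$ that is nonzero off $S$ now satisfies $0=\langle B^Ty,h\rangle<\tau\varphi(h)$. The columns of $B$ indexed by $S$ are almost surely linearly independent. Hence $\ker B\cap T=\{0\}$. □

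## 6 Conclusion

At any fixed signal-to-noise ratio, designing a sensing matrix for $\ell_1$ recovery and training word vectors on the loss (1) are the same problem up to constant factors. This holds for every source, and the training takes polynomial time and a nearly linear number of documents. The advantage of trained embeddings seen in [3] is thus part of a general phenomenon: training obtains, up to a constant factor, any saving that such an embedding could obtain.

Two questions remain. Our guarantee is for the loss (1), and we have not shown that the GloVe or word2vec objectives reach the same optimum. Also, Theorem 5.3 shows that word vectors of growing precision can exploit structure that pairwise statistics do not reveal. We do not know whether that structure can be learned efficiently.
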